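# Robust Duality for Every Quadratic Objective: A Classification of Regular Quadratic Systems under Polytopic and Ellipsoidal Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the finite systems of uncertain quadratic inequalities for which robust strong duality holds for every quadratic objective, convex or not. We assume that the Slater points are dense in the robust feasible set, and that the uncertainty sets are semi-algebraic with finitely many faces of positive dimension. Polytopes, ellipsoids and their intersections qualify. In projective space, each component of the infeasible region must then be cut out by one quadric, or be the exterior of one of three kinds of convex cone: a second-order cone with disjoint caps removed, a cone defined by four independent linear inequalities, or an essentially three-dimensional cone bounded by planes and at most one quadric. Duality holds exactly when, in addition, the scenarios generate an explicit list of inequalities. It follows that no finite set of linear and second-order cone cuts, without additional variables, makes the semidefinite relaxation exact for two crossing ellipsoids, or for a polytope of dimension at least three other than a tetrahedron. Finally, an arbitrary compact convex perturbation set gives robust duality for all objectives and all strictly feasible nominal constraints if and only if it has a greatest element.

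**Key words.** Robust optimization, duality under uncertainty, non-convex quadratic programming, S-lemma, exact semidefinite relaxation.

**AMS subject classification.** 90C20, 90C22, 90C26, 90C46

## 1 Introduction

Consider the quadratic programming problem with uncertain constraint data

$$\text{(UQP)}\qquad \inf_{x\in\mathbb R^n}\{f(x): g_i(x,v_i)\le 0,\ i=1,\dots,m\},$$

where $n\ge2$, and $f$ and $g_i(\cdot,v_i)$ are polynomials of degree at most two, not necessarily convex. The coefficients of $g_i$ depend affinely on a parameter $v_i$, which is only known to lie in a nonempty compact convex set $\mathcal V_i$. The robust counterpart minimizes $f$ over

$$F=\{x: g_i(x,v_i)\le0,\ \forall v_i\in\mathcal V_i,\ i=1,\dots,m\}.$$

Robust strong duality, in the sense of Beck and Ben-Tal [4], is the equality

$$\inf_{x\in F}f(x)=\max_{v_i\in\mathcal V_i,\ \lambda_i\ge0}\ \inf_{x\in\mathbb R^n}\Big\{f(x)+\sum_{i=1}^m\lambda_ig_i(x,v_i)\Big\}.\tag{1.1}$$

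Jeyakumar, Li and Lee [11] proved (1.1) when a robust KKT point has a convex Lagrangian. They deduced it, under a Slater condition, for one non-convex quadratic constraint with spectral norm uncertainty. That result needs no convexity of the objective. We call the constraint system *lossless* if (1.1) holds for every quadratic $f$, and we ask which systems are lossless.

A linear or second-order cone inequality in the lifted variables $(x,xx^T)$ is a quadratic constraint with ellipsoidal uncertainty. So the question also asks which semidefinite relaxations, strengthened by such cuts, are exact for all objectives. The following families are known to be exact:

- one constraint, by the S-lemma [13];
- non-intersecting constraints [3, 12, 15];
- a ball with non-crossing linear cuts and the associated product constraints [7, 8, 14];
- simplices of dimension at most three, and the square, with their product constraints [1, 9].

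Less is known about necessity. Argue, Kılınç-Karzan and Wang [2] characterized the rank-one generated cones defined by two inequalities. Systems of equations were treated by Hildebrand [10] and by Blekherman, Sinn and Velasco [5]. We know of no classification for arbitrarily many inequalities or for ellipsoidal uncertainty.

Our aim is to give such a classification under two assumptions.

**(A1)** Each $\mathcal V_i$ is semi-algebraic and has finitely many faces of positive dimension.

**(A2)** $F\neq\emptyset$, and the Slater points, at which $g_i(x,v_i)<0$ for all $i$ and $v_i$, are dense in $F$.

Assumption (A1) covers polytopes, ellipsoids, $\ell_p$-balls with rational $p\ge1$, and finite intersections of these. For nonzero constraints without uncertainty, (A2) says only that $F$ is nonempty and is the closure of its interior.

Our main result, Theorem 4.2, shows that the known mechanisms are then the only ones, up to projective transformations, apart from one family that is essentially planar. The necessity of this list is the main contribution. We also describe the inequalities needed for the planar family. Polygons were previously handled by triangulation, with additional variables [1], and related planar cuts appear in [16].

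Section 2 fixes notation and defines the four types. Section 3 proves that no other type can occur, and Section 4 completes the classification. Section 5 applies it to bounded feasible sets and to semidefinite relaxations. Section 6 drops (A1) and explains the special role of the spectral norm.

## 2 Preliminaries

Let $E=\mathbb R^{n+1}$. A *form* is a real quadratic form $A$, with associated bilinear form $A(\cdot,\cdot)$. We write $\mathcal S$ for the positive semidefinite forms and $\mathcal P(Z)$ for the forms that are nonnegative on $Z$. Sets invariant under nonzero scalars are also regarded as subsets of the projective space $\mathbb P^n$. Thus *lines* and *planes* are subspaces of $E$ of dimension two and three.

For a closed convex cone $C$ with nonempty interior, put $\pm C=C\cup(-C)$. Let $C^*$ be the cone of linear functions that are nonnegative on $C$, and let $d(C)$ be the codimension of the lineality space $C\cap(-C)$. *Facets* and *ridges* are faces of codimension one and two.

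We use the dimension theory of semi-algebraic sets [6] and the following elementary facts.

- **(F1)** The set $\{A<0\}$ is connected in $\mathbb P^n$, since it deforms onto the projectivized negative eigenspace of $A$.
- **(F2)** If $A(z)=0$ and $A\ge0$ near $z$ in a subspace $W\ni z$, then $A\ge0$ on $W$.
- **(F3)** If $Z$ has nonempty interior, then $\mathcal P(Z)$ is closed and pointed. So it is generated by its extreme rays, and finite sums of its closed convex subcones are closed.
- **(F4)** A form that vanishes on the zero set of an indefinite form $Q$ is a multiple of $Q$. If $\operatorname{rank}Q\ge3$, then $Q$ divides every polynomial that vanishes on a nonempty open part of $\{Q=0\}$.

If $Q$ has rank at least three and exactly one positive eigenvalue, then $\{Q\ge0\}=\pm L$ for a closed convex cone $L$. We call $L$ a *second-order cone*. Its lineality space is $\ker Q$, and $Q(z,\cdot)\in L^*$ for $z\in L$.

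**Theorem 2.1. (S-lemma [13])** *Suppose that the form $A$ takes a positive value and that $A(z)\ge0$ implies $B(z)\ge0$. Then $B-\lambda A\in\mathcal S$ for some $\lambda\ge0$.*

**Theorem 2.2. (Diananda [9])** *A form that is nonnegative on $\mathbb R^4_+$ is the sum of a positive semidefinite form and a form with nonnegative coefficients.*

### Homogenization

Let $\mathcal U_i$ be the set of homogenizations of the functions $-g_i(\cdot,v_i)$, $v_i\in\mathcal V_i$, and let $\mathcal U=\bigcup_i\mathcal U_i$. Each $\mathcal U_i$ is an affine image of $\mathcal V_i$, so it inherits (A1). Define

$$Y=\overline{\{t(1,x):t\in\mathbb R,\ x\in F\}},\qquad O=\{z:A(z)>0\ \ \forall A\in\mathcal U\},\qquad \mathcal K=\mathcal S+\sum_{i=1}^m\mathbb R_+\mathcal U_i .$$

The set $O$ is open and contained in $Y$. Under (A2) it is dense in $Y$.

**Lemma 2.1.** *The system is lossless if and only if $\mathcal P(Y)=\mathcal K$.*

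*Proof.* A number $\gamma$ bounds $f$ below on $F$ if and only if the homogenization of $f-\gamma$ lies in $\mathcal P(Y)$. It bounds some Lagrangian below on $\mathbb R^n$ if and only if that homogenization lies in $\mathcal K$. Finally, $\mathcal K\subseteq\mathcal P(Y)$. □

### Holes and their types

A *hole* is a connected component of $\mathbb P^n\setminus Y$. We describe holes by cones of two kinds:

$$C=\{\ell_1\ge0,\dots,\ell_k\ge0\}\quad(\textit{polyhedral}),\qquad C=L\cap\{\ell_1\ge0,\dots,\ell_k\ge0\}\quad(\textit{curved}).$$

In both cases $C$ has nonempty interior and the linear functions $\ell_j$ define distinct facets. In the curved case, $L$ is a second-order cone with form $Q$, and $\partial C$ contains an open part of $\partial L$. The sets $L\cap\{\ell_j<0\}$ are the *caps*.

**Definition 2.1.** The four *types* of a hole $G$, and their *basic forms*, are as follows.

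- **(I)** $G=\{Q<0\}$ for an indefinite form $Q$. The basic form is $Q$.
- **(II)** $G=E\setminus\pm C$, where $C$ is curved and its caps are pairwise disjoint. The basic forms are $Q$, the products $\ell_i\ell_j$ with $i\ne j$, and the products $\ell_jr$ with $r\in L^*$.
- **(III)** $G=E\setminus\pm C$, where $C$ is polyhedral with $k=d(C)=4$. The basic forms are the six products $\ell_i\ell_j$.
- **(IV)** $G=E\setminus\pm C$, where $C$ is polyhedral or curved and $d(C)=3$. Factor out the lineality space, so that $C\subset\mathbb R^3$, and call the boundary rays of its facets *corners*.
  - For polyhedral $C$, the basic forms are the $\ell_i\ell_j$ with $i\neq j$, and the forms in $\mathcal P(C)$ that vanish at five corners.
  - For curved $C$, they are those listed in (II), and the forms in $\mathcal P(C)$ that vanish at three corners.

We say that a form on $\mathbb R^3$ has signature $(1,2)$ if it has one positive and two negative eigenvalues.

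**Lemma 2.2.** *Let $C\subset\mathbb R^3$ be a pointed closed convex cone with nonempty interior.*

(i) *If $B\in\mathcal P(C)$ has signature $(1,2)$, then every form close to $B$ that is nonnegative on the extreme rays of $C$ lies in $\mathcal P(C)$.*

(ii) *If $C$ is the cone over a polygon with at least five vertices, and $p_1,\dots,p_4$ are consecutive vertices, then some nonzero form in $\mathcal P(C)$ vanishes at $p_1,\dots,p_4$ and at a fifth vertex.*

*Proof.* (i) The connected set $C\setminus\{0\}$ lies in one of the two convex halves of $\{B\ge0\}$. So for $z_0\in\operatorname{int}C$ we have $B(z_0,\cdot)>0$ on $C\setminus\{0\}$. The same holds for a nearby form $B'$. The extreme rays of $C$ then lie in the convex cone $\{B'\ge0,\ B'(z_0,\cdot)\ge0\}$.

(ii) Let $\ell_{12},\ell_{23},\ell_{34}\in C^*$ define the three edges. Let $r$ be a linear function that vanishes at $p_1,p_4$ and is negative at $p_2,p_3$. For $t>0$ put
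$$B_t=\ell_{12}\ell_{34}-t\,\ell_{23}r .$$
This form vanishes at $p_1,\dots,p_4$ and is nonnegative on $C\cap\{r\le0\}$. Checking vertices gives $c>0$ such that
$$\ell_{12}\ge cr,\qquad \ell_{34}\ge cr,\qquad \ell_{12}+\ell_{34}\ge c\,\ell_{23}\qquad\text{on }C\cap\{r\ge0\}.$$
Hence $B_t\in\mathcal P(C)$ for $t\le c^2/2$. For large $t$ it is negative at the remaining vertices.

Take the largest $t$ with $B_t\in\mathcal P(C)$. The matrix of $B_t$ in the basis $p_1,p_2,p_3$ has zero diagonal and positive off-diagonal entries, so its signature is $(1,2)$. By (i) and maximality, $B_t$ vanishes at a fifth vertex. □

## 3 Necessary Conditions for Robust Duality

Throughout this section the system is lossless and $G$ is a hole. Our main tool is restriction to subspaces, a device also used in [2, 10]. The first lemma needs neither (A1) nor (A2).

**Lemma 3.1. (Localization)** *Let $W$ be a subspace that meets $O$. Let $B$ be a form on $W$ that is nonnegative on $W\setminus G$ and vanishes at points $z_1,\dots,z_s\in W\setminus G$ spanning $W$. Then $B$ is a nonnegative combination of restrictions of forms in $\mathcal U\cap\mathcal P(E\setminus G)$ that vanish at $z_1,\dots,z_s$.*

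*Proof.* Extend $B$ to $E$ and let $\epsilon>0$. By compactness,
$$B+\epsilon\|\cdot\|^2+t\operatorname{dist}(\cdot,W)^2\in\mathcal P(Y)=\mathcal K$$
for large $t$. Restrict to $W$. Evaluation at a point of $W\cap O$ bounds the multipliers, so we may let $\epsilon\to0$. This gives
$$B\ge\sum_i\lambda_iA_i\quad\text{on }W,\qquad A_i\in\mathcal U_i,\ \lambda_i\ge0 .$$

By (F1), each set $\{A_i<0\}$ lies in $G$ or misses $G$. Let $A$ be the sum of the terms $\lambda_iA_i$ of the first kind. If $B(z)<0$, then $z\in G$, and hence $A(z)<0$. Also, either $A=0$ or $A$ is positive on $W\cap O$. By Theorem 2.1, $B=S+\lambda A|_W$ with $S$ positive semidefinite and $\lambda\ge0$.

Every term of this sum is nonnegative at $z_1,\dots,z_s$, so every term vanishes there. Since these points span $W$, we get $S=0$. □

### Regular boundary points

For the rest of the section, assume (A1) and (A2). For nonzero $z\in Y$, the set $\{A\in\mathcal U_i:A(z)=0\}$ is a face of $\mathcal U_i$. Let $\mathcal A(z)$ be the union of those faces that are singletons. It contains at most $m$ forms.

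The Zariski closure of $\partial Y$ has finitely many irreducible components of codimension one, which we call *walls*. Each wall is defined by an irreducible polynomial, and this divides every polynomial that vanishes on a subset of the wall of the same dimension. A point $a\in\partial Y$ is *regular* if both of the following hold.

- It lies on exactly one wall $\Sigma$, it is a nonsingular point of $\Sigma$, and near $a$ the set $Y$ is one closed side of $\Sigma$.
- Every form in $\mathcal U$ that vanishes at $a$ either belongs to $\mathcal A(a)$ or vanishes on $\Sigma$.

The other points of $\partial Y$ form a set of codimension at least two in $\mathbb P^n$. For the first condition this follows from (A2), which prevents both sides of a wall from being infeasible. For the second it follows from (A1): if a face of positive dimension does not vanish identically on $\Sigma$, its common zeros meet $\Sigma$ in smaller dimension.

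Since $\partial G$ separates $G$ from $O$, it contains regular points. A regular point is *flat* if its wall is a hyperplane, and *curved* otherwise. At a curved regular point only finitely many forms of $\mathcal U$ vanish, up to scalars.

Let $a\in\partial G$ be regular, with wall $\Sigma$ and tangent hyperplane $\{T=0\}$. A line through $a$ that is not in this hyperplane enters $G$ on one side of $a$, and first returns to $Y$ at a point $b\ne a$. We call the open arc from $a$ to $b$ the *gap* of the line, and $b$ its *far end*. A form *serves* the line if its negative set on the line is the gap.

**Lemma 3.2.** *All such lines through $a$, outside a nowhere dense semi-algebraic set, are served by a form $A\in\mathcal U$ of one of two kinds:*

$(\alpha)$ *$A=Tr$ with $r$ linear;*

$(\beta)$ *$A$ is irreducible and defines $\Sigma$.*

*Proof.* Each of these lines contains points of $Y$ other than $a$. So those that meet $O$ form a dense open set. On such a line, apply Lemma 3.1 to the form that vanishes at $a,b$ and is negative on the gap. It follows that some $A\in\mathcal U$ serves the line. If $A$ vanishes on $\Sigma$, it is of kind $(\alpha)$ or $(\beta)$.

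Otherwise $A$ lies in the finite set $\mathcal A(a)$. Discard the lines it serves if they form a nowhere dense set. If they do not, their far ends form a subset of $\partial Y\cap\{A=0\}$ of codimension one.

If $A$ were irreducible, it would then define a wall through $a$, which could only be $\Sigma$. So $A=r'r$. Since $a$ is a simple zero on a served line, we may assume $r'(a)=0\ne r(a)$. As $A\ge0$ on $\Sigma$ near $a$, the function $r'$ is proportional to $T$. □

### The shape of a hole

**Theorem 3.1. (Holes are quadrics or exteriors of convex cones)** *Either $G$ has type (I), or $G=E\setminus\pm C$ with $C$ polyhedral or curved. If all the $\mathcal V_i$ are polytopes, then in the second alternative $C$ can be taken polyhedral.*

*Proof.* **[Case 1: $\partial G$ has no flat regular point]** Take a regular point $a\in\partial G$. Only finitely many forms of kind $(\alpha)$ occur at $a$. None serves an open set of lines, because the far ends would fill an open part of a hyperplane and give a flat regular point.

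So a dense set of lines is served by one form $Q\in\mathcal U$ of kind $(\beta)$. Projection from $a$ identifies these lines with a dense subset of $\{Q=0,\ T\ne0\}$, which is dense in $\{Q=0\}$ by (F4). Hence $\{Q=0\}\subseteq Y$. The connected set $\{Q<0\}$ misses $Y$, meets $G$, and has its boundary in $Y$. It therefore equals $G$.

**[Case 2: construction of $C$]** Let $a\in\partial G$ be a flat regular point. Choose a linear function $\ell$ so that $Y=\{\ell\ge0\}$ near the vector $a$. Put
$$C=\{z:\ \ell(z)\ge0,\ \ r(z)\ge0\text{ for all linear }r\text{ with }\ell r\in\mathcal U\},\qquad O_+=O\cap\{\ell>0\}.$$
Then $O_+\subseteq\operatorname{int}C$, and so $Y\subseteq\pm C$ by (A2).

Write the points of $\{\ell=1\}$ as $u+sa$, with $u$ in a fixed affine complement of $\mathbb Ra$. For each $u$, the points with large $s$ lie in $Y$. Hence $C\cap\{\ell=1\}$ is the epigraph of a convex function $\phi<+\infty$.

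By Lemma 3.2, for a dense set of $u$ the gap is $\{s<\phi(u)\}$, with far end $u+\phi(u)a\in Y$. So $\phi$ is finite and continuous, and its graph $\Gamma$ lies in $Y$. Since $O_+$ is dense in $Y\cap\{\ell>0\}$, we obtain
$$C=\overline{\operatorname{co}}\,O_+.\tag{3.1}$$
The region below $\Gamma$ is connected, meets $G$, and is dense in $\mathbb P^n\setminus\pm C$. Thus $E\setminus\pm C\subseteq G$.

**[Forms at a point of $\Gamma$]** Let $b\in\Gamma$ be regular. Near $b$ we have $\partial Y=\partial C$ and $Y=C$. So the tangent function $T$ at $b$ may be taken in $C^*$. We claim that every form of kind $(\alpha)$ or $(\beta)$ at $b$ is nonnegative on $C$.

If the form is $Tr$, then $r>0$ on $O_+$, and (3.1) gives $r\in C^*$.

If it is a form $Q$ of kind $(\beta)$, then $C=\{Q\ge0\}$ near $b$. Convexity forces $Q\le0$ on $\{T=0\}$, so $Q$ has exactly one positive eigenvalue. Write $\{Q\ge0\}=\pm L$ with $T\in L^*$. Then $O_+\subseteq L$, and (3.1) gives $C\subseteq L$. This proves the claim.

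Next, let $a'\in\partial C$ satisfy $T(a')>0$. Then
$$\text{the arc }\{b-sa':s>0\}\text{ misses }\pm C.\tag{3.2}$$
Indeed, $T$ is negative on the arc, so it misses $C$. If $sa'-b\in C$, then adding the interior point $b+\epsilon a'$ would make $a'$ interior to $C$.

**[The hole does not enter $C$]** Suppose that $G$ meets $C$. Being connected, it meets $\partial C$. Since $\Gamma\subseteq Y$, the relatively open set $G\cap\partial C$ lies in $\{\ell=0\}$, and so contains an open part of that hyperplane.

We may therefore choose $a'\in G\cap\partial C$ with $T(a')>0$ such that the line $ba'$ is served as in Lemma 3.2. By (3.2), its gap contains $a'$. The serving form is then negative at $a'\in C$, contrary to the claim. Hence $G=E\setminus\pm C$, and $\partial C\subseteq\partial Y$.

**[The boundary of $C$]** If all regular points of $\partial C$ are flat, then $C$ is polyhedral. Otherwise take a curved regular point $b$, which we may scale to lie in $\Gamma$. By (3.2), the far ends of the gaps at $b$ are the points of $\partial C\cap\{T>0\}$.

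Forms of kind $(\alpha)$ account only for far ends in finitely many hyperplanes. Since $\partial C\cap\{T>0\}$ contains an open part of a non-flat wall, a form $Q$ of kind $(\beta)$ occurs. Thus $C\subseteq L$, and $\partial C$ lies in the union of $\partial L$ and finitely many hyperplanes. So $C$ is the intersection of $L$ with the half-spaces supporting its facets, and it is curved.

If the $\mathcal U_i$ are polytopes, choose $b$ so that a vertex of $\mathcal U_i$ vanishes at $b$ only if it vanishes on the wall of $b$. Then kind $(\alpha)$ does not occur. So $Q$ vanishes on $\partial C\cap\{T>0\}$, which contains an open part of $\{\ell=0\}$. This is impossible for an irreducible form. □

### Polyhedral cones

**Theorem 3.2.** *If $G=E\setminus\pm C$ with $C$ polyhedral and $d(C)\ge4$, then $C$ has exactly four facets.*

*Proof.* Suppose that $C$ has at least five facets.

**[Choosing a plane]** There is a four-dimensional subspace $E'$, in general position with respect to the spans of all faces of $C$, such that $C\cap E'$ is the cone over a 3-polytope $P$ with at least five facets.

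If $d(C)=4$, take a complement of the lineality space. If $d(C)\ge5$, first take a section that is the cone over a 4-polytope. A hyperplane separating the endpoints of one edge from the other vertices meets at least five of its facets. A small perturbation of the resulting subspace gives $E'$.

We choose a plane $W\subset E'$, containing no vertex of $P$, in one of two ways.

(a) Suppose that $P$ has a vertex $u$ of degree at least four. Let $W$ separate $u$ and a neighbour $w$ from the other vertices. The section has at least five vertices, each on an edge through $u$ or $w$. Choose consecutive vertices $p_1,\dots,p_4$ with $p_1,p_2$ on edges through $u$ and $p_3,p_4$ on edges through $w$.

(b) Otherwise $P$ is simple and is not a tetrahedron, so some facet has at least four vertices. Let $W$ separate three consecutive vertices $u,v,w$ of this facet from all other vertices. It crosses two edges through $u$, one through $v$ and two through $w$. Let $p_1,\dots,p_4$ be consecutive vertices of the resulting pentagon.

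Each vertex $p_i$ of the section lies in a ridge of $C$; let $R_i$ be its span. Call $R_i$ and $R_j$ *adjacent* if they lie in a common hyperplane. This holds whenever the corresponding edges of $P$ share a vertex or a facet. For every $j\ge5$, the subspaces $R_1,\dots,R_4,R_j$ therefore satisfy:
$$\text{their adjacency graph has an odd cycle, and their intersection meets }E'\text{ only in }0.\tag{3.3}$$
The cycle has length three in (a) and five in (b). The second assertion holds because two of the edges meet at $u$ and two meet at $w$.

**[A form vanishing on five ridges]** Every plane near $W$ in $E$ meets the same ridges in the same cyclic order. The maps sending the plane to a pair of its vertices $(p_i,p_j)$ are continuous and open.

For a set $J$ of four indices, the forms vanishing on all $R_j$, $j\in J$, span a space of dimension at most two. Indeed, on every nearby plane they lie in the pencil of conics through four points. So for any three of them, the polynomial $\det[A_s(z_t)]_{s,t\le3}$ vanishes on an open set, and the three forms are dependent. Hence the cone $\mathcal P_J$ of such forms in $\mathcal P(C)$ has at most two generators.

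Let $\mathcal B$ be a finite set consisting of these generators and of bases for the spans of the positive-dimensional faces of the $\mathcal U_i$. Replace $W$ by a nearby plane that meets $O$ and satisfies the following for all $i\ne j$.

1. A form in $\mathcal B$ that vanishes at $p_i$ vanishes on $R_i$.
2. A form in $\mathcal A(p_i)$ that vanishes at $p_j$ vanishes on $R_j$.

This is possible. The planes meeting $O$ are open and dense near $W$, since $\partial C\subseteq Y$. Each of the two conditions excludes a nowhere dense semi-algebraic set; for the second, fix $p_i$ and use that $\mathcal A(p_i)$ is finite.

By Lemmas 2.2(ii) and 3.1, some $A\in\mathcal U\cap\mathcal P(C)$ is nonzero on $W$ and vanishes at five vertices $p_1,\dots,p_4,p_j$. No three of them are collinear, so $\operatorname{rank}A\ge3$.

Suppose that $A$ does not vanish on $R_i$ for one of these five indices. By condition 1, $A\in\mathcal A(p_i)$. By condition 2, $A$ vanishes on the other four subspaces, so it lies in some $\mathcal P_J$. Each generator that occurs in $A$ with positive weight vanishes at $p_i$, and hence on $R_i$. This is a contradiction. So $A$ vanishes on all five subspaces.

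**[Contradiction]** A form that vanishes on a subspace of codimension two has rank at most four. If the rank is four, such subspaces form the two rulings of the quadric, and distinct adjacent ones belong to opposite rulings. This excludes an odd cycle. If the rank is three, they all contain $\ker A$, which meets $E'$ nontrivially. Both cases contradict (3.3). □

### Curved cones

**Theorem 3.3.** *If $G=E\setminus\pm C$ with $C$ curved and $d(C)\ge4$, then the caps of $C$ are pairwise disjoint.*

*Proof.* Put $H_j=\{\ell_j=0\}$ and $C_j=C\cap H_j$. Each facet $C_j$ meets $\operatorname{int}L$, since $Q$ does not vanish on a hyperplane. Call $C_j$ *full* if $C_j=L\cap H_j$. Fix a curved regular point $a\in\partial C$, and put $T=Q(a,\cdot)$. Note that $\ell_j(a)>0$ for all $j$.

**[Each facet is full or polyhedral]** Suppose that $C_1$ is neither. Let $\Pi_1=H_1\cap\{\ell_j\ge0\ \forall j\}$. As $C_1$ is not full, some facet $\Pi_1\cap H_j$ of $\Pi_1$ has a relative interior point $p\in\operatorname{int}L$. As $C_1$ is not polyhedral, $\Pi_1$ has a relative interior point $e\in\partial L$, and $Q|_{H_1}$ has rank at least three.

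By perturbing $p$ and $e$ within these sets, we can arrange the following for $W=\operatorname{span}(a,p,e)$.

1. *$W$ meets $O$.* The sums $p+e$ cover an open part of $C_1\subseteq Y$, so a line through $a$ and one of them meets $O$. This condition is open.
2. *$Q|_W$ is nondegenerate.* It suffices that $e\notin\operatorname{span}(a,p)+\ker Q$. The zeros of $Q$ in that space form two subspaces, which contain no open part of the quadric in $H_1$.
3. *Every form in $\mathcal U$ that vanishes at $a$ and $e$ is a multiple of $Q$ on $H_1$.* This follows from (F4), since only finitely many forms, up to scalars, vanish at $a$.

Write the points of $W$ as $\xi_1a+\xi_2p+\xi_3e$, and put $B=\xi_2\xi_3+s\,\xi_1T$. On $C\cap W$ the form $\xi_1T$ is nonnegative, and it vanishes only on the ray of $a$ and on the edge spanned by $p$ and $e$. Near each of these zeros, $B\ge0$ on $C\cap W$ for large $s$, as the following bounds show (with constants $c>0$).

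- Near $a$ we have $T\ge c(\xi_2^2+\xi_3^2)$, because the conic is nondegenerate.
- Near $p$, the inequality $\ell_j\ge0$ gives $\xi_3\ge-c\,\xi_1$.
- Near $e$, the inequality $Q(e,\cdot)\ge0$ gives $\xi_2\ge-c\,\xi_1$.
- Near the other points of the edge, $\xi_2\xi_3>0$.

By compactness, $B\ge0$ on $C\cap W$ for large $s$. It vanishes at $a,p,e$, and $B(p+e)=1$. Lemma 3.1 gives $A\in\mathcal U$ that vanishes at $a,p,e$ and has $A(p+e)>0$. But $A$ is a multiple of $Q$ on $H_1$, and $Q(p)>0$, so $A|_{H_1}=0$. This is a contradiction.

**[Full facets have isolated caps]** Let $C_i$ be full and $j\ne i$. The $j$th cap is convex and misses $H_i$. It has points near the relative interior of $C_j$, where $\ell_i>0$. So it lies in $\{\ell_i>0\}$, and $L\cap H_j\subseteq\{\ell_i\ge0\}$. It therefore suffices to prove that every facet is full.

**[Every facet is full]** Suppose that the set $J$ of indices of non-full facets is nonempty, and put $\Pi=\{\ell_j\ge0,\ j\in J\}$. By the preceding step, $L\cap\partial\Pi=\bigcup_{j\in J}C_j$.

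The connected hypersurface $\partial L\setminus\ker Q$ contains $a\in\operatorname{int}\Pi$. It also contains points outside $\Pi$, since its closed convex hull is $L$. Hence some $C_j\cap\partial L$ with $j\in J$ has codimension at most two in $E$.

This set is a union of faces of the polyhedral cone $C_j\subseteq L$. So $Q$ vanishes on a subspace of $H_j$ of codimension two in $E$. The maximal subspaces on which $Q$ vanishes have the form $\ker Q+\mathbb Re$. It follows that $\operatorname{rank}Q=3$ and $\ker Q\subseteq H_j$.

Let $i$ be any index with $\ker Q\not\subseteq H_i$. Then $(L\cap H_i)+\ker Q=L$, so $\ell_j$ takes negative values on $L\cap H_i$. Thus $C_i$ is not full, and hence is polyhedral. Consequently $C_i\cap\partial L$ lies in finitely many subspaces $\ker Q+\mathbb Re$.

Choose $b\in\partial L$ near $a$ and outside all these subspaces, for all such $i$. Since $d(C)\ge4$, the affine space $b+\ker Q\subseteq\partial L$ is not contained in $C$. It therefore meets one of these facets $C_i$, contrary to the choice of $b$. □

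## 4 Robust Duality

We first describe the forms that are nonnegative outside a hole of each type. Types (I) and (III) rest on Theorems 2.1 and 2.2. Type (II) is a homogeneous version of results of Sturm and Zhang [14] and Burer and Yang [8], for which we give a short proof.

**Theorem 4.1.** *If $G$ has one of the types (I)–(IV), then $\mathcal P(E\setminus G)$ is the convex cone generated by $\mathcal S$ and the basic forms of $G$.*

*Proof.* Type (I) is Theorem 2.1. In the other cases $\mathcal P(E\setminus G)=\mathcal P(C)$, and $C^*$ is generated by the $\ell_j$, together with $L^*$ if $C$ is curved.

**[Type (II)]** The generated cone is closed by (F3). So it suffices to treat a form that is positive on $C\setminus\{0\}$. Subtract from it the largest multiple of $Q$ that leaves a form $A\in\mathcal P(C)$. Then $A$ has a zero $z\in C$ with $Q(z)>0$.

Since the caps are disjoint, at most one $\ell_j$ vanishes at $z$. If none does, then $A\in\mathcal S$ by (F2). If $\ell_j(z)=0$, then $A\ge0$ on $\{\ell_j=0\}$ by (F2), so $A$ is convex on $\{\ell_j=1\}$.

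If $A\notin\mathcal S$, separate its open convex negative set in $\{\ell_j=1\}$ from $C\cap\{\ell_j=1\}$. This gives $r\in C^*$ such that $A<0$ implies $\ell_jr<0$. By Theorem 2.1, $A\in\mathcal S+\mathbb R_+\ell_jr$.

**[Removing the lineality space]** Let $N=C\cap(-C)$ and $A\in\mathcal P(C)$. The function $u\mapsto A(z+u)$ is bounded below on $N$ for $z\in C$, and hence for all $z$, since $C$ spans $E$. The Schur complement $A'(z)=\min_{u\in N}A(z+u)$ is a form on $E/N$, with $A'\in\mathcal P(C)$ and $A-A'\in\mathcal S$. So we may assume that $C$ is pointed. Type (III) now follows from Theorem 2.2.

**[Type (IV)]** Let $A\notin\mathcal S$ span an extreme ray of $\mathcal P(C)$, where $C\subset\mathbb R^3$.

Suppose first that $A$ has exactly one negative eigenvalue. Then $\{A<0\}=\pm D$ with $D$ open and convex. Separating $C$ from $D$ and from $-D$ gives $r,r'\in C^*$ with $rr'<0$ on $\pm D$. By Theorem 2.1, $A\in\mathcal S+\mathbb R_+rr'$. Expanding $rr'$ gives the required representation, because a product of two elements of $L^*$ lies in $\mathcal P(L)=\mathcal S+\mathbb R_+Q$.

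Otherwise $A$ has signature $(1,2)$. Let $C$ be polyhedral. If $A$ vanished at no more than four corners, some form $B$ independent of $A$ would vanish at the same corners. Then $A\pm\epsilon B\in\mathcal P(C)$ by Lemma 2.2(i), contrary to extremality. So $A$ is basic.

Let $C$ be curved. Suppose that $A$ is not a multiple of $Q$ and vanishes at no more than two corners. On the conic $\{Q=0\}$, the form $A$ restricts to a nonzero binary quartic. Let $\nu\le4$ be the total multiplicity of its roots in $C$. Let $\kappa$ be the number of corners in $\operatorname{int}L$ at which $A$ vanishes.

Any form $B$ satisfying the same $\nu+\kappa$ vanishing conditions has $A\pm\epsilon B\in\mathcal P(C)$, by Lemma 2.2(i). Extremality gives $\nu+\kappa\ge5$. So $\kappa\geq1$, and at most $2-\kappa$ of the roots are corners. The other roots in $C$ have even multiplicity. It follows that $\nu=4$ and that all multiplicities are even.

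Hence $A=r^2+tQ$ with $r$ linear. Evaluation at a vanishing corner in $\operatorname{int}L$ gives $t\le0$. Then $A$ is positive semidefinite or has two positive eigenvalues, a contradiction. □

**Theorem 4.2. (Classification of Robust Duality)** *Assume (A1) and (A2). Then the following statements are equivalent.*

(i) *Robust strong duality (1.1) holds for every quadratic objective.*

(ii) *Every hole has one of the types (I)–(IV), and its basic forms belong to $\mathcal K$.*

*If all the $\mathcal V_i$ are polytopes and (i) holds, then every hole has type (I), type (III), or type (IV) with $C$ polyhedral.*

*Proof.* [(i) ⇒ (ii)] Apply Theorem 3.1. A polyhedral cone with $d(C)=2$ gives the hole $\{\ell_1\ell_2<0\}$, which has type (I). A cone with $d(C)=3$ gives type (IV). If $d(C)\ge4$, then Theorems 3.2 and 3.3 give type (III) or (II). The basic forms lie in $\mathcal P(Y)=\mathcal K$. The last assertion also follows from Theorem 3.1.

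[(ii) ⇒ (i)] Let $A\in\mathcal P(Y)\setminus\mathcal S$. By (F1), its negative set lies in a single hole $G$. Thus $A\in\mathcal P(E\setminus G)$, which is contained in $\mathcal K$ by Theorem 4.1. Now apply Lemma 2.1. □

Every shape allowed by the theorem occurs.

**Corollary 4.1.** *Let $F$ be a nonempty semi-algebraic set that is the closure of its interior. Then $F$ is the robust feasible set of a lossless system satisfying (A1) and (A2) if and only if all its holes have types (I)–(IV). Polytopic uncertainty suffices if and only if every hole has type (I), type (III), or type (IV) with $C$ polyhedral.*

*Proof.* Necessity is Theorem 4.2. Conversely, there are finitely many holes. Up to nonnegative factors, their basic forms make up finitely many sets of three kinds:

- single forms;
- ellipsoids $\{\ell_jr\}$, with $r$ in an ellipsoidal base of $L^*$;
- compact bases of the cones of forms in $\mathcal P(C)$ that vanish at three given corners.

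Sets of the last kind are convex, semi-algebraic and of dimension at most two, so they satisfy (A1). Only single forms are needed when no cone $C$ is curved.

Take these sets as the $\mathcal U_i$. As in Theorem 4.2, they generate $\mathcal P(Y)$ together with $\mathcal S$. They define $F$, because every point outside $Y$ makes some form in $\mathcal P(Y)$ negative. All their members are indefinite, so they are positive on $\operatorname{int}Y$ by (F2). This gives (A2). □

**Remark 4.1.** Some restriction on both the uncertainty and the feasible set is unavoidable. Every closed set with nonempty interior has a lossless description if a base of $\mathcal P(Y)$ is allowed as the uncertainty set. Every finite set has one without uncertainty, because $\mathcal P(Y)$ is then polyhedral.

**Example 4.1.** Let $c=\cos(\pi/5)$, $u_j=(\cos\frac{2\pi j}5,\sin\frac{2\pi j}5)$ and $\ell_j(x)=c-u_j^Tx$ for $j=1,\dots,5$. Consider the constraint
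$$-\sum_{i<j}v_{ij}\,\ell_i(x)\ell_j(x)\le0,$$
where $v$ ranges over the unit simplex. Then $F$ is a regular pentagon inscribed in the unit circle. For $f(x)=-\|x\|^2$, the robust value is $-1$.

For a random vector with mean zero and covariance $cI$, each product $\ell_i\ell_j$ has expectation $c^2+c\,u_i^Tu_j\ge0$. So every Lagrangian has infimum at most $-2c\approx-1.618$, and duality fails. The only missing basic form is the circle through the five vertices. By Theorem 4.2, adding the scenario $\|x\|^2-1\le0$ closes the gap for every objective.

## 5 Robust Duality for Special Classes of Problems

### Bounded feasible sets under a constraint qualification

The extended Mangasarian–Fromovitz constraint qualification (EMFCQ) of [11] holds at $x\in F$ if some direction $w$ satisfies $\nabla_xg_i(x,v_i)^Tw<0$ whenever $g_i(x,v_i)=0$. The next result is a converse to the exactness of trust-region problems with hollows [15].

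**Corollary 5.1.** *Assume (A1). Let $F$ be nonempty and bounded, and let (EMFCQ) hold at each of its points. Then the system is lossless if and only if there are finitely many functions $h_0,\dots,h_k$ among the $g_i(\cdot,v_i)$ such that:*

- *$F=\{h_0\le0,\dots,h_k\le0\}$;*
- *$\{h_0\le0\}$ is an ellipsoid;*
- *the sets $\{h_j>0\}$, $j\ge1$, are pairwise disjoint open ellipsoids inside it.*

*Proof.* A short step from $x$ in the direction $w$ gives a Slater point, so (A2) holds. If the $h_j$ exist, their violation sets give the holes, and Theorem 4.2 applies.

Conversely, let the system be lossless, and suppose that a hole is not of type (I). Then its cone $C$ has a facet $C\cap\{\ell=0\}$. At a nonzero point $e$ of the relative boundary of this facet, some $r\in C^*$ independent of $\ell$ also vanishes. Since $F$ is bounded, $e$ is not at infinity.

The indefinite form $\ell r$ has value and gradient zero at $e$. Write it as $S+\sum_i\lambda_iA_i$ with $S\in\mathcal S$ and $A_i\in\mathcal U_i$. Then $\lambda\ne0$, $\lambda_iA_i(e)=0$ and $\sum_i\lambda_i\nabla A_i(e)=0$. This contradicts (EMFCQ).

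So every hole has the form $\{Q<0\}$ with $Q\in\mathcal K$. All terms in a representation of $Q$ vanish on $\{Q=0\}\subseteq Y$. By (F4), a positive multiple of $Q$ lies in $\mathcal U$. One hole contains the hyperplane at infinity, and so is the exterior of an ellipsoid. The others are bounded, and so are open ellipsoids. □

### Semidefinite relaxations with linear and second-order cone cuts

The semidefinite relaxation replaces $(1,x)(1,x)^T$ by a matrix $Z\succeq0$ with $Z_{00}=1$. A *cut* is an inequality
$$\big\|(\langle A_1,Z\rangle,\dots,\langle A_s,Z\rangle)\big\|\le\langle A_0,Z\rangle,\qquad s\ge0,$$
that holds at $Z=(1,x)(1,x)^T$ for every $x\in F$. Particular families of cuts are known to leave gaps; see, for example, [7]. The following result covers all finite families. It does not exclude formulations with additional variables, such as those of [1].

**Corollary 5.2.** *Let $F\subset\mathbb R^n$ be one of the following sets:*

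(a) *a full-dimensional polytope other than a tetrahedron, with $n\ge3$;*

(b) *the intersection of two ellipsoids whose interiors meet and neither of which contains the other, with $n\ge2$;*

(c) *the intersection of a ball with two half-spaces whose boundary hyperplanes are distinct and meet in the interior of the ball, with $n\ge3$.*

*Then no finite set of cuts makes the semidefinite relaxation exact for every quadratic objective.*

*Proof.* A cut corresponds to the ellipsoid of forms $\{A_0+\sum_jv_jA_j:\|v\|\le1\}$. If the polynomial $A_0^2-\sum_{j\ge1}A_j^2$ is nonzero, the cut is strict on a dense open subset of $F$.

If this polynomial is zero, there are two possibilities. Either $A_0\in\mathcal S$, and the cut follows from $Z\succeq0$. Or $A_0$ is indefinite, and by (F4) the cut reduces to $\langle A_0,Z\rangle\ge0$. So we may assume that all cuts are strict on a dense subset of $F$. In particular, $\mathcal K$ is closed.

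Suppose that the relaxation is exact for every objective. Then each form in $\mathcal P(Y)$ is nonnegative on $\{Z\in\mathcal K^*:Z_{00}>0\}$, which is dense in the dual cone $\mathcal K^*$. Hence $\mathcal P(Y)=\mathcal K$. The cuts therefore define $F$ and form a lossless system satisfying (A1) and (A2).

The only hole is $E\setminus\pm C$, where $C$ is the cone over $F$ and $d(C)=n+1$. In (a), $C$ is polyhedral with at least five facets and $d(C)\ge4$. In (b), its boundary contains open parts of two different irreducible quadrics. In (c), its caps overlap and $d(C)\ge4$. In each case the hole has none of the four types, contrary to Theorem 4.2. □

## 6 Robust Duality under Arbitrary Uncertainty Sets

Spectral norm balls do not satisfy (A1). The duality result of [11] for them holds for every strictly feasible nominal constraint. We now determine all compact convex perturbation sets with this property.

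**Theorem 6.1. (Robust Duality for All Nominal Data)** *Let $\mathcal D$ be a nonempty compact convex set of quadratic functions on $\mathbb R^n$. The following statements are equivalent.*

(i) *For every quadratic $g_0$, the uncertain constraint $g_0(x)+D(x)\le0$, $D\in\mathcal D$, is lossless whenever it has a Slater point.*

(ii) *The function $\sigma(x)=\max_{D\in\mathcal D}D(x)$ belongs to $\mathcal D$.*

*Proof.* [(ii) ⇒ (i)] The robust constraint is the single scenario $g_0+\sigma\le0$. The inhomogeneous S-lemma [13] applies, as in [11].

[(i) ⇒ (ii)] We first show that any two points $a\ne b$ have a common maximizer in $\mathcal D$. Parametrize their line as $a+t(b-a)$, and choose $g_0$ whose restriction to it is
$$Mt(1-t)-(1-t)\sigma(a)-t\sigma(b).$$
The function $\sigma$ is locally Lipschitz. So for large $M$, the function $g_0+\sigma$ vanishes at $t=0,1$, is positive between them, and is negative at $t=2$. Apply Lemma 3.1 to the homogenization of $-t(1-t)$ on this line. It gives $D\in\mathcal D$ with $D(a)=\sigma(a)$ and $D(b)=\sigma(b)$.

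Next fix a line, with coordinate $t$ chosen so that the restriction of $\sigma$ is differentiable at $t=0$. For $s\ne0$, let $D_s$ be a common maximizer at $0$ and $s$. Since $D_s\le\sigma$, its restriction is
$$\sigma(0)+\sigma'(0)t+c_st^2 .$$
The inequality $D_{s'}(s)\le D_s(s)$ gives $c_{s'}\le c_s$ for all $s,s'$. So $c_s$ is constant, and $\sigma$ is a polynomial of degree at most two on every line. Hence it is such a polynomial on $\mathbb R^n$.

Finally, let $h(x)=\|x\|^2-1$ and $g_0=h-\sigma$. The robust feasible set is the unit ball, and the origin is a Slater point. Duality for the objective $-h$ gives $\lambda\ge0$ and $D\in\mathcal D$ such that
$$(\lambda-1)h\ge\lambda(\sigma-D)\ge0\quad\text{on }\mathbb R^n .$$
Since $h$ changes sign, $\lambda=1$. Therefore $\sigma=D$. □

**Remark 6.1.** For the perturbations $\frac12x^T\Delta x$ with $\Delta$ in a Schatten $p$-ball of radius $\rho>0$, we have $\sigma(x)=\frac\rho2\|x\|^2$ for every $p\in[1,\infty]$. All these balls give the same robust counterpart. Only the spectral norm ball contains $\rho I$, so it alone satisfies (i).

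## References

[1] K. M. Anstreicher and S. Burer, Computable representations for convex hulls of low-dimensional quadratic forms, *Math. Program.*, 124 (2010), 33-43.

[2] C. J. Argue, F. Kılınç-Karzan and A. L. Wang, Necessary and sufficient conditions for rank-one-generated cones, *Math. Oper. Res.*, 48 (2023), 100-126.

[3] N. Arima, S. Kim and M. Kojima, Exact SDP relaxations for a class of quadratic programs with finite and infinite quadratic constraints, arXiv:2409.07213.

[4] A. Beck and A. Ben-Tal, Duality in robust optimization: primal worst equals dual best, *Oper. Res. Lett.*, 37 (2009), 1-6.

[5] G. Blekherman, R. Sinn and M. Velasco, Do sums of squares dream of free resolutions?, *SIAM J. Appl. Algebra Geom.*, 1 (2017), 175-199.

[6] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[7] S. Burer and K. M. Anstreicher, Second-order-cone constraints for extended trust-region subproblems, *SIAM J. Optim.*, 23 (2013), 432-451.

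[8] S. Burer and B. Yang, The trust region subproblem with non-intersecting linear constraints, *Math. Program.*, 149 (2015), 253-264.

[9] P. H. Diananda, On non-negative forms in real variables some or all of which are non-negative, *Proc. Cambridge Philos. Soc.*, 58 (1962), 17-25.

[10] R. Hildebrand, Spectrahedral cones generated by rank 1 matrices, *J. Global Optim.*, 64 (2016), 349-397.

[11] V. Jeyakumar, G. Li and G. M. Lee, Robust duality for generalized convex programming problems under data uncertainty, *Nonlinear Anal.*, 75 (2012), 1362-1373.

[12] A. Joyce and B. Yang, Convex hull results on quadratic programs with non-intersecting constraints, *Math. Program.*, 205 (2024), 539-558.

[13] I. Pólik and T. Terlaky, A survey of the S-lemma, *SIAM Rev.*, 49 (2007), 371-418.

[14] J. F. Sturm and S. Zhang, On cones of nonnegative quadratic functions, *Math. Oper. Res.*, 28 (2003), 246-267.

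[15] B. Yang, K. M. Anstreicher and S. Burer, Quadratic programs with hollows, *Math. Program.*, 170 (2018), 541-553.

[16] B. Yang and S. Burer, A two-variable approach to the two-trust-region subproblem, *SIAM J. Optim.*, 26 (2016), 661-680.
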